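# AN EXPONENTIAL LOWER BOUND FOR ALL SIMPLEX-TYPE DELETION RULES IN CONVEX MINIMAX APPROXIMATION

Claude

*Autonomous unpublished manuscript*

The paper studies minimax methods which keep a working set of active functions equal, delete only functions with negative Lagrange multipliers, and never step past the first breakpoint of the linearized functions. For $n=5r$ and $m=(2b+3)r$, $b\ge2$, we construct $m$ strongly convex quadratic functions of $n$ variables and a descent path through $2b^r-2$ vertices, each with exactly one negative multiplier. The Hessian matrices can be arbitrarily close to the unit matrix. Started at the first vertex in exact arithmetic, every such method which deletes only when its direction vanishes needs at least $2b^r-2$ iterations to halve the error. The same bound holds with any number of deletions in the Euclidean metric, and for Lukšan's compact algorithm with DFP or BFGS updates. If the Hessian matrices are exactly equal, at most $m$ vertices can have a single negative multiplier.

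## 1. INTRODUCTION

This paper is concerned with the number of iterations needed to approach the minimum point $x^*\in\mathbb R^n$ of

$$F(x)=\max_{i\in K}f_i(x),\tag{1.1}$$

where $|K|=m$ and the $f_i$ are strongly convex quadratic functions with gradients $g_i$ and Hessian matrices $G_i$. Let $I(x)=\{i\in K:f_i(x)=F(x)\}$. A point $x$ is *regular* if the vectors $[g_i^T(x),1]^T$, $i\in I(x)$, are linearly independent. We call a regular point *critical* if the equations

$$\sum_{i\in I(x)}u_ig_i(x)=0,\qquad\sum_{i\in I(x)}u_i=1\tag{1.2}$$

have a solution. It is optimal if and only if the multipliers $u_i$ are nonnegative. A regular point with $n+1$ active functions is always critical and is called a *vertex*.

The compact variable metric algorithm of Lukšan [12] replaces the quadratic programming subproblem of Han's method [8] by a linear system for a working set of functions. At a nonoptimal critical point it deletes the function with the most negative multiplier. Any other negative multiplier would also give a descent direction [12, Theorem 2.3]. We ask whether a good sequence of deletions always exists, at least when the functions are convex and well conditioned.

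For affine functions this is a question about the simplex method. Many particular rules are exponential [3], [11], but some sequence of choices always reaches the optimum in quasi-polynomially many steps (Kalai [9], see also [10]). For the minimum norm problem, exponential bounds have been proved for particular rules [4], [6]. Exponential bounds for all rules were obtained by Disser and Mosis [5], who maximize a polynomial on a cube, and by Bach, Disser, Huiberts and Mosis [2], who maximize a convex function on a polytope. These are the results closest to ours, but neither problem is a convex program. We know of no earlier convex problem on which all rules need exponentially many iterations.

We show that (1.1) contains such problems, for the methods specified in Definition 2.1 and a prescribed starting point. The method never has a choice of direction, so the bound includes randomized rules and rules that know the solution. The path has $(m/n)^{\Theta(n)}$ vertices, which is the largest possible number up to a constant factor in the exponent. One step of recursive quadratic programming makes more progress on the same problem than the whole path. Section 2 shows that no such example exists when the Hessian matrices are equal.

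Several ingredients are borrowed. Repeated folding of an interval underlies deformed cubes and exponential parametric paths [1], [7], [11]. The relation between a zigzag function and a parabola is used in [13] and, in polyhedral form, in [2]. The idea of penalizing all edges that leave a prescribed path comes from [2], [5]. What has to be added here is a way of doing this while every function remains convex.

## 2. DELETION OF ACTIVE FUNCTIONS

Let $x$ be regular, let $G$ be positive definite and let $\emptyset\ne I\subset I(x)$. As in [12], the direction vector $s$ is determined from

$$Gs+\sum_{i\in I}u_ig_i=0,\qquad\sum_{i\in I}u_i=1,\qquad g_i^Ts=z-F,\quad i\in I.\tag{2.1}$$

This system has a unique solution $(s,u,z)$, and $z-F=-s^TGs$. For $I=I(x)$ we have $s=0$ exactly at critical points. The first breakpoint of the linearized functions [12, (3.9)] is

$$\alpha_1=\min\left\{\frac{F-f_i}{g_i^Ts-(z-F)}:\ i\notin I,\ g_i^Ts>z-F\right\},\tag{2.2}$$

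where $\min\emptyset=\infty$.

**Definition 2.1.** An iteration of a *compact method* consists of the following steps.

(a) Choose a positive definite matrix $G$, set $I=I(x)$ and solve (2.1).

(b) Any number of times, possibly none, delete from $I$ some indices with $u_i<0$ and solve (2.1) again.

(c) Set $x^+=x+\alpha s$, where $0\le\alpha\le\alpha_1$.

The choices may be made in any way. The method is of *simplex type* if it deletes only when the current solution of (2.1) has $s=0$.

We first consider functions with a common Hessian matrix.

**Lemma 2.1.** Let all $G_i$ be equal. Let $x$ be critical with multipliers $u_i$, and let all functions with $u_i<0$ be active at a point $y\ne x$. Then $F(y)>F(x)$.

*Proof.* The function $\sum u_if_i$ has the common Hessian matrix, and its gradient vanishes at $x$. Hence $F(y)\ge\sum u_if_i(y)>\sum u_if_i(x)=F(x)$. □

**Theorem 2.1.** Let all $G_i$ be equal.

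(a) At most $m$ critical points have exactly one negative multiplier.

(b) If all points are regular, then from every starting point some method of simplex type reaches $x^*$ in at most $m(n+2)^{2+\log_2m}$ iterations.

*Proof.* If two critical points had the same single negative index, Lemma 2.1 would give each a greater value than the other. This proves (a).

For (b) we adapt the argument of [9]. Take $G=G_i$ and $\alpha=\min(1,\alpha_1)$. Suppose one index $j$ with $u_j<0$ is deleted at a critical point. Then $s\ne0$ by uniqueness of the multipliers, and (1.2) gives $u_j(g_j^Ts-z+F)=s^TGs>0$. Thus $f_j$ becomes inactive and $\alpha_1>0$. Continue without deletions. The differences of the functions are affine, so each iteration decreases $F$, keeps the working functions active, and either adds an active function or reaches a critical point. A critical point is therefore reached within $n+1$ iterations. Call this sequence a *move*.

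Let $x_S$ minimize $F$ on the polyhedron $\{x:S\subset I(x)\}$. By Lemma 2.1, any other critical point of this polyhedron has a negative multiplier outside $S$. Put

$$T(k,0)=T(0,l)=0,\qquad T(k,l)=2T(k,l-1)+T(k-1,l)+1.$$

Let $x$ be critical, $S\subset I(x)$ and $|S|\ge n+1-k$. Consider the points reachable from $x$ in at most $T(k,l)$ moves which delete no index of $S$. We claim that they include $x_S$ or have together at least $2^l$ active indices outside $S$.

This is clear if $k=0$ or $l=0$, because $I(x)=S$ implies $x=x_S$. Otherwise we use induction and stop as soon as the claim is fulfilled. The case $(k,l-1)$ gives a set $U$ of at least $2^{l-1}$ indices. Choose $j\in U$ with the least value $F(x_{S\cup\{j\}})$ and go to a point where $j$ is active. The case $(k-1,l)$ leads from there to $x_{S\cup\{j\}}$. After one more move no index of $U$ can be active again, so the case $(k,l-1)$ supplies $2^{l-1}$ new indices. This proves the claim.

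Induction gives $T(k,l)+\frac12\le2^{l-1}\binom{k+l}{l}$. Taking $S=\emptyset$, $k=n+1$ and $l=\lfloor\log_2m\rfloor+1$, we reach $x^*$ in at most $m(n+2)^l$ moves. The first critical point is reached in at most $n+1$ iterations, and (b) follows. □

## 3. DESCRIPTION OF THE PROBLEM

Fix integers $r\ge1$, $b\ge2$ and put

$$n=5r,\quad m=(2b+3)r,\quad N=2b^r-2,\quad h=\frac1{2b^r},\quad M=\frac{2b}h,\quad\mu=\frac1{2n}.$$

The construction depends on a small parameter $\omega>0$. We write $O(X)$ for a quantity bounded in modulus by $b^{Cr^2}X$, where $C$ is an absolute constant. Throughout, $\omega\le b^{-C'r^2}$ with a sufficiently large absolute constant $C'$. Note that a triangular matrix of order at most $n$, with entries at most $b^{Cr}$ and diagonal entries at least $1/2$ in modulus, has an inverse with entries $O(1)$.

For $0\le y\le1$ let $Z(y)=\operatorname{dist}(by,2\mathbb Z)$. The iterates of this zigzag function are $Z^j(y)=\operatorname{dist}(b^jy,2\mathbb Z)$. For $k=0,\dots,b$ put

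$$A_k(y)=kby-\tfrac12k^2=\tfrac12(by)^2-\tfrac12(by-k)^2,$$

and let $P$ and $Q$ be the maxima of $A_k$ over even and odd $k$ respectively. The maximizing indices have distances $Z(y)$ and $1-Z(y)$ from $by$. Therefore

$$Q-P+\tfrac12=Z,\qquad P+\tfrac12Z^2-\tfrac12(by)^2=0.\tag{3.1}$$

The variables are $t$ and the groups $(p_j,q_j,\tilde p_j,\tilde q_j,\zeta_j)$, $1\le j\le r$, with $\zeta_r$ omitted. In this order we denote them by $w_0,\dots,w_{n-1}$, and we write $e_0=\nabla t$. Put $\xi_0=t$, $\tilde\xi_0=t+h$, $\zeta_0=0$. For $1\le j\le r$ and $0\le k\le b$ define the affine functions

$$\xi_j=q_j-p_j+\tfrac12,\qquad\theta_j=\frac{\tilde\xi_{j-1}-\xi_{j-1}}{b^{j-1}h},\qquad a_{jk}=\begin{cases}p_j-A_k(\xi_{j-1}),&k\text{ even},\\ q_j-A_k(\xi_{j-1}),&k\text{ odd},\end{cases}$$

and the quadratic functions

$$\begin{aligned}\varphi_{jk}&=-(1+\omega k\theta_j)\,a_{jk}+Mk\theta_j\zeta_{j-1},\\ \psi_j&=p_j+\tfrac12\xi_j^2-\tfrac12b^2\xi_{j-1}^2,\\ \chi_j&=-\zeta_j+9bM\zeta_{j-1}+\psi_j+\tilde\psi_j\qquad(j<r).\end{aligned}\tag{3.2}$$

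The second copy $\tilde\xi_j,\tilde a_{jk},\tilde\varphi_{jk},\tilde\psi_j$ is defined by the same formulae with $\tilde p,\tilde q,\tilde\xi$ in place of $p,q,\xi$. Both copies use the same $\theta_j$ and $\zeta_j$.

Let $c_1,\dots,c_{m-1}$ be the list of all $\varphi_{jk}$, $\tilde\varphi_{jk}$, $\chi_j$. We say that $\varphi_{jk}$ *belongs to* $p_j$ or $q_j$ according as $k$ is even or odd, similarly for $\tilde\varphi_{jk}$, and that $\chi_j$ belongs to $\zeta_j$. If $c_i$ belongs to $w_l$, we write $l(i)=l$. Then $c_i$ depends only on $w_0,\dots,w_l$, and

$$\partial c_i/\partial w_l=-(1+\omega k\theta_j)\quad\text{or}\quad\partial c_i/\partial w_l=-1.\tag{3.3}$$

Put $\rho_l=\omega^{4l-1}$ for $l\ge1$ and $D=\operatorname{diag}(1,\omega^4,\dots,\omega^{4(n-1)})$. The functions of our problem are

$$f_0=\tfrac12w^TDw-4t+\mu\sum_{l=1}^{n-1}\rho_lw_l,\qquad f_i=f_0+\rho_{l(i)}c_i,\quad1\le i<m.\tag{3.4}$$

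Definition 2.1 is invariant under linear changes of variables if $G$ is transformed as a Hessian matrix. We may therefore work with $w$ and pass to other variables at the end.

**Lemma 3.1.** In the variables $x=D^{1/2}w$, each $G_i$ differs from the unit matrix by $O(\omega)$.

*Proof.* Let $l(i)=l$. By (3.3), the entry $(k,k')$ of $\nabla^2c_i$ vanishes unless $k+k'\le2l-1$. In the new variables it contributes $O(\omega^{4l-1-2k-2k'})=O(\omega)$. □

Define the path $w(t)$, $0\le t\le1-h$, recursively by

$$p_j=P(\xi_{j-1}),\quad q_j=Q(\xi_{j-1}),\quad\tilde p_j=P(\tilde\xi_{j-1}),\quad\tilde q_j=Q(\tilde\xi_{j-1}),\quad\zeta_j=0.$$

By (3.1), on this path $\xi_j=Z^j(t)$, $\tilde\xi_j=Z^j(t+h)$ and $\psi_j=\tilde\psi_j=0$. In particular $|\theta_j|\le1$. Put $w^\nu=w(\nu h)$. The path is affine between $w^\nu$ and $w^{\nu+1}$, $0\le\nu\le N$. We call this segment the $\nu$th *edge* and denote $dw/dt$ on it by $d_\nu$. The components of $w(t)$ and $d_\nu$ are $O(1)$, so along the edge

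$$f_0=\tfrac12t^2-4t+O(\omega),\qquad\gamma:=g_0^Td_\nu=t-4+O(\omega)\in[-5,-2].\tag{3.5}$$

**Lemma 3.2.** (a) On the path, $F=f_0$. Inside the $\nu$th edge all points are regular and have the same active set $I_\nu$. It consists of $f_0$ and one function belonging to each $w_l$, $l\ge1$.

(b) For $1\le\nu\le N$, the point $w^\nu$ is a vertex with active set $I_{\nu-1}\cup I_\nu$. The set $I_\nu$ arises from $I_{\nu-1}$ by replacing $\varphi_-=\varphi_{j,k-\theta}$ by $\varphi_+=\varphi_{j,k+\theta}$ in one of the two copies, for some $j$, $k$ and $\theta=\pm1$. On both adjacent edges,

$$\theta_j=\theta,\qquad d\xi_{j-1}/dt=d\tilde\xi_{j-1}/dt=\theta b^{j-1}.\tag{3.6}$$

At $w^\nu$ we have $\xi_i,\tilde\xi_i\in[h,1-h]$ for $1\le i<j$.

*Proof.* On the path, $\chi_j=0$ and $\varphi_{jk}=-(1+\omega k\theta_j)a_{jk}\le0$. Equality holds exactly for the maximizing indices in $P$ and $Q$. These are unique unless $b\xi_{j-1}=k\in\{1,\dots,b-1\}$, in which case $k-1$ and $k+1$ tie. A tie thus occurs if and only if $b^jt$ is an integer and $b^{j-1}t$ is not. For the second copy, $t$ is replaced by $t+h$.

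There is no tie inside an edge. By (3.3), the gradients of the active $c_i$ form there a nonsingular triangular matrix with respect to $w_1,\dots,w_{n-1}$. This proves (a).

Exactly one of $\nu h$, $(\nu+1)h$ is a multiple of $b^{-r}=2h$. Call it $t^*$, and let $j$ be the least index for which $b^jt^*$ is an integer. Since $0<t^*<1$, we have $1\le j\le r$. Hence there is exactly one tie at $w^\nu$, and it is in group $j$. For $i<j$ the numbers $\xi_i,\tilde\xi_i$ are multiples of $h$ different from $0$ and $1$. The function $Z^{j-1}$ is affine on $[t^*-2h,t^*+2h]$, which gives (3.6).

Omit the tildes if the tie is in the second copy. On the two adjacent edges,

$$a_{j,k-\theta}-a_{j,k+\theta}=2\theta(b\xi_{j-1}-k)=2b^j(t-\nu h).\tag{3.7}$$

Therefore $\varphi_-$ leaves and $\varphi_+$ enters. Finally, the gradients of the $c_i$ in $I_\nu$ are independent and orthogonal to $d_\nu$, whereas $\nabla\varphi_-^Td_\nu<0$. So $w^\nu$ is regular. □

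The purpose of the second copy is (3.6): it makes the direction of crossing available as an affine function of the variables. Table 1 shows the exchanges for $b=r=2$.

**Table 1.**

| $t$ | 1/8 | 2/8 | 3/8 | 4/8 | 5/8 | 6/8 |
|---|---|---|---|---|---|---|
| leaves | $\tilde\varphi_{20}$ | $\varphi_{20}$ | $\tilde\varphi_{10}$ | $\varphi_{10}$ | $\tilde\varphi_{22}$ | $\varphi_{22}$ |
| enters | $\tilde\varphi_{22}$ | $\varphi_{22}$ | $\tilde\varphi_{12}$ | $\varphi_{12}$ | $\tilde\varphi_{20}$ | $\varphi_{20}$ |

**Lemma 3.3.** Let $1\le\nu<N$ and $\nu h\le t<(\nu+1)h$. For $I=I_\nu$ and any positive definite $G$, the solution of (2.1) at $w(t)$ is

$$s=\beta d_\nu,\qquad\beta=-\gamma/d_\nu^TGd_\nu>0.$$

The point $w(t)+\alpha_1s$ does not lie beyond $w^{\nu+1}$. It equals $w^{\nu+1}$ if $t=\nu h$.

*Proof.* The equations $\nabla c_i^Ts=0$, $i\in I_\nu\setminus\{0\}$, imply $s=\beta d_\nu$. Multiplying the first equation of (2.1) by $d_\nu^T$, we obtain $\beta$.

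The number $\alpha_1$ is the first zero of the increasing linearizations of the $c_i$, $i\notin I_\nu$. The function entering at $w^{\nu+1}$ is affine on the edge by (3.6), so its linearization vanishes exactly at $w^{\nu+1}$.

Any other $c_i$, $i\notin I_\nu$, has on the edge the form $-\pi a$, where $\pi=1+O(\omega)$ and $a$ are affine. At $w^{\nu+1}$ the value of $a$ is a positive multiple of $h$, so $c_i\le-h/2$ there. The linearization taken at $w^\nu$ differs from this value by the product of the increments of $\pi$ and $a$, which is $O(\omega)$. It is therefore still negative at $w^{\nu+1}$. □

## 4. DETERMINATION OF THE LAGRANGE MULTIPLIERS

We now show that the signs of the multipliers leave no choice.

**Definition 4.1.** A positive definite matrix $G$ is *admissible* for the $\nu$th edge if

$$|(Gd_\nu)_l|\le\frac\mu{10}\,\rho_l\,d_\nu^TGd_\nu,\qquad1\le l<n.$$

**Lemma 4.1.** Let $|v_l|\le\mu\rho_l/2$ for $1\le l<n$. At any point of the $\nu$th edge the equations

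$$\sum_{i\in I_\nu}u_i=1,\qquad\Big(\sum_{i\in I_\nu}u_ig_i\Big)_l=v_l,\quad1\le l<n,$$

have a unique solution, and all its components are positive.

*Proof.* Let $u_{(l)}$ be the multiplier of the function belonging to $w_l$. We have $\sum u_ig_i=g_0+\sum_{i\ne0}u_i\rho_{l(i)}\nabla c_i$. Dividing the $l$th equation by $\rho_l$ and using (3.3), we get

$$(1+O(\omega))\,u_{(l)}+\sum_{l'>l}O(\omega^4)\,u_{(l')}=\mu+\omega w_l-v_l/\rho_l.$$

The matrix of this system differs from the unit matrix by $O(\omega)$. Hence $|u_{(l)}-\mu|\le\mu/2+O(\omega)$ and $u_0=1-\sum u_{(l)}\ge1/4+O(\omega)$. □

The next lemma says that $\zeta_i$ bounds the deviations from the path which can arise in the first $i$ groups.

**Lemma 4.2.** Let the exchange at $w^\nu$ occur in group $j$, and let $J$ be the set of active $c_i$ belonging to groups $1,\dots,j-1$. Let a dot denote the derivative at $w^\nu$ along a vector for which $\dot t=0$ and all functions of $J$ have nonpositive derivatives. Then

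$$h|\dot\xi_i|\le\dot\zeta_i,\qquad h|\dot{\tilde\xi}_i|\le\dot\zeta_i,\qquad0\le i<j.$$

*Proof.* All terms vanish for $i=0$. Assume the assertion for $i-1$, so that $\dot\zeta_{i-1}\ge0$. Let $a'=a_{ik'}$ and $a''=a_{ik''}$ be the functions vanishing at $w^\nu$, with $k'$ even and $k''$ odd. Then $|k''-k'|=1$ and $b\xi_{i-1}=(1-\xi_i)k'+\xi_ik''$ at this point. Differentiation gives

$$\dot\xi_i=\dot a''-\dot a'\pm b\dot\xi_{i-1},\qquad\dot\psi_i=(1-\xi_i)\dot a'+\xi_i\dot a''.\tag{4.1}$$

For $a=a'$ or $a=a''$, the inequality $\dot\varphi_{ik}\le0$ reads $(1+\omega k\theta_i)\dot a\ge Mk\theta_i\dot\zeta_{i-1}$. Hence $\dot a\ge-2bM\dot\zeta_{i-1}$, and so $\dot a\ge|\dot a|-4bM\dot\zeta_{i-1}$. Since $h\le\xi_i\le1-h$, we obtain

$$\dot\psi_i\ge h(|\dot a'|+|\dot a''|)-4bM\dot\zeta_{i-1}.$$

The corresponding inequality holds for $\tilde\psi_i$. Now $\dot\chi_i\le0$, the induction hypothesis and (4.1) imply

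$$\dot\zeta_i\ge bM\dot\zeta_{i-1}+h(|\dot a'|+|\dot a''|)\ge h|\dot\xi_i|.$$

The second copy is treated in the same way. □

**Theorem 4.1.** (a) At each vertex $w^\nu$, $1\le\nu\le N$, the multiplier of the leaving function is negative and all other multipliers are positive.

(b) If the matrix $G$ in Lemma 3.3 is admissible, all multipliers in (2.1) are positive.

*Proof.* In (b) we have $\sum u_ig_i=-\beta Gd_\nu$. Since $|\gamma|\le5$, Lemma 4.1 applies.

For (a) we use the notation of Lemma 3.2 and omit possible tildes. Put $\pi_\pm=1+\omega(k\theta\pm1)$. At $w^\nu$,

$$\nabla\varphi_\pm=-\pi_\pm\nabla a_{j,k\pm\theta}+M(k\theta\pm1)\nabla\zeta_{j-1}.$$

The first equality in (3.7) holds identically in $w$. Therefore

$$\frac{\nabla\varphi_+}{\pi_+}-\frac{\nabla\varphi_-}{\pi_-}=2b^je_0+\Lambda,\qquad\Lambda=2\theta b\nabla\xi_{j-1}-2b^je_0+\frac{2M}{\pi_+\pi_-}\nabla\zeta_{j-1}.\tag{4.2}$$

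The vector $\Lambda$ involves only $t$ and groups $1,\dots,j-1$, and it is orthogonal to $d_\nu$ by (3.6). The gradients of the functions of $J$ form a triangular basis of the space of such vectors. Hence

$$\Lambda=-\sum_{i\in J}\lambda_i\nabla c_i,\qquad\lambda_i=O(1).$$

Given $i\in J$, choose a direction with $\dot t=0$, $\dot c_i=-1$ and zero derivatives of the other functions of $J$. Lemma 4.2 and $\pi_+\pi_-\le2$ give

$$\lambda_i=2\theta b\,\dot\xi_{j-1}+\frac{2M}{\pi_+\pi_-}\dot\zeta_{j-1}\ge\Big(M-\frac{2b}h\Big)\dot\zeta_{j-1}=0.$$

Let $\varphi_\pm$ belong to $w_l$. Substituting $\nabla c_i=(g_i-g_0)/\rho_{l(i)}$ into (4.2), we obtain

$$2b^je_0=\sum_{i\in I(w^\nu)}\hat u_ig_i,\qquad\sum\hat u_i=0.$$

Here $\hat u_\pm=\pm1/(\rho_l\pi_\pm)$ and $\hat u_i=\lambda_i/\rho_{l(i)}\ge0$ for $i\in J$. Since $l(i)<l$ for $i\in J$,

$$\hat u_0=\frac1{\rho_l}\Big(\frac{2\omega}{\pi_+\pi_-}+O(\omega^4)\Big)>0.$$

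The remaining $\hat u_i$ are zero.

Let $\bar u$ be the positive solution from Lemma 4.1 with $v=0$, extended by $\bar u_-=0$. The vector $\sum\bar u_ig_i$ is a multiple of $e_0$, and multiplication by $d_\nu^T$ shows that it equals $\gamma e_0$. The solution of (1.2) is therefore

$$u=\bar u+\frac{|\gamma|}{2b^j}\,\hat u,$$

which has the asserted signs. □

## 5. NUMBER OF ITERATIONS

**Theorem 5.1.** Let $r\ge1$, $b\ge2$ be integers, let $0<\delta<1$, and put $n=5r$, $m=(2b+3)r$, $N=2b^r-2$. There exist $m$ quadratic functions on $\mathbb R^n$ and a polygonal path with vertices $x^1,\dots,x^N$ having the following properties.

(a) The eigenvalues of all $G_i$ lie in $[1-\delta,1+\delta]$. The coefficients are rational, of length polynomial in $r$, $\log b$ and $\log(1/\delta)$.

(b) Each $x^\nu$ has exactly one negative multiplier.

(c) Let a compact method start at $x^1$. Suppose that it is of simplex type, or that all its matrices $G$ are multiples of the unit matrix. Then it cannot leave the path before reaching $x^N$, and it cannot skip a vertex.

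(d) Such a method needs at least $N$ iterations to halve the error $F-F(x^*)$.

*Proof.* Let $\omega$ be the largest power of $1/2$ not exceeding $\delta b^{-C'r^2}$. Take the functions (3.4) in the variables $x=D^{1/2}w$. Then (a) follows from Lemma 3.1 and the formulae of Section 3, and (b) from Theorem 4.1.

At $x^\nu$, $\nu<N$, the method either deletes nothing and stays there, or passes to the working set $I_\nu$. Inside the $\nu$th edge it starts with $I_\nu$. The direction for $I_\nu$ is nonzero, so a method of simplex type makes no further deletion.

A multiple of the unit matrix corresponds in the variables $w$ to a multiple of $D$. It is admissible, because $(Dd_\nu)_l=O(\omega)\rho_l$ and $d_\nu^TDd_\nu\ge1$. By Theorem 4.1(b), no further deletion is possible in this case either. Lemma 3.3 now gives (c).

By (3.5), $F(x^1)\le O(\omega)$ and $F(x)\ge-7/2+O(\omega)$ on the path. The point $w=(4,0,\dots,0)$ shows that $F(x^*)\le-8+O(\omega)$. Hence $2F(x)>F(x^1)+F(x^*)$ on the whole path, which proves (d). □

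If we give up the closeness of the Hessian matrices to the unit matrix, any number of deletions can be combined with variable metrics.

**Theorem 5.2.** For every $\kappa\ge1$ there is a diagonal change of variables after which (b), (c) and (d) of Theorem 5.1 hold for all compact methods whose matrices $G$ have condition numbers at most $\kappa$.

*Proof.* Use $x=Ww$, where $W$ is diagonal, $W_{00}=1$ and $W_{ll}=\omega^{4l}/\kappa$ for $l\ge1$. Admissibility does not depend on a scalar factor, so we may suppose that the eigenvalues of $G$ lie in $[1,\kappa]$. Since $\|Wd_\nu\|\ge1$,

$$|(WGWd_\nu)_l|\le\omega^{4l}\|Wd_\nu\|\le\omega\rho_l\,d_\nu^TWGWd_\nu.$$

Thus $WGW$ is admissible, and the preceding proof applies. □

The algorithm of [12] uses nearly active functions and generates its own metric, so it needs a separate argument. The symbols $S$, $MOD$, $\varepsilon$, $\varepsilon_2$, $\varepsilon_3$, $\varepsilon_5$ below have the meaning given there.

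**Theorem 5.3.** Apply Algorithm 3.1 of [12] in exact arithmetic to the problem of Theorem 5.1, starting at $x^1$ with the unit matrix $S$. Use the DFP or BFGS update with $MOD=0$, $\varepsilon_2<1/2$, $\varepsilon_3\le1/2$ and a sufficiently small tolerance $\varepsilon_5$. Then the successive iterates are $x^1,x^2,\dots,x^N$.

*Proof.* We work in the variables $w$, in which the matrix $G=(SS^T)^{-1}$ is initially $D$. Put $\rho_0=1$ and

$$\|v\|_*=\max_l|v_l|/\rho_l,\qquad\|E\|_*=\max_{k,l}|E_{kl}|/(\rho_k\rho_l).$$

Then $\|Ev\|_*\le\|E\|_*\sum\rho_l|v_l|$ and $\|Dd_\nu-e_0\|_*=O(\omega)$. We need three estimates, with constants $C_0,C_1,C_2=O(1)$ independent of $\nu$. Write $d=d_\nu$.

First, let $u_i\ge0$, $i\in I_\nu$, have sum one, and put

$$y=\sum u_iG_id=Dd+\sum_{i\ne0}u_i\rho_{l(i)}\nabla^2c_i\,d.$$

The $k$th component of $\nabla^2c_i\,d$ is zero for $k>l(i)$, is $O(\omega)$ for $k=l(i)$ by (3.3), and is $O(1)$ for $k<l(i)$. Hence $\|y-e_0\|_*\le C_0\omega$.

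Second, let $G^+d=y$ and $\|G^+-D\|_*\le1$. The vector $d_{\nu+1}-d$ has zero $t$-component, so

$$G^+d_{\nu+1}=y+D(d_{\nu+1}-d)+(G^+-D)(d_{\nu+1}-d)$$

is within $C_1\omega$ of $e_0$ in the norm $\|\cdot\|_*$. We take $C_1\ge C_0$ so large that the same is true of every $Dd_\nu$.

Third, the BFGS and DFP corrections of $G$ are, respectively,

$$\frac{yy^T}{y^Td}-\frac{Gd\,d^TG}{d^TGd},\qquad\frac{vy^T+yv^T}{y^Td}-\frac{v^Td}{(y^Td)^2}\,yy^T,$$

where $v=y-Gd$. If $y$ and $Gd$ are within $C_1\omega$ of $e_0$, the denominators are $1+O(\omega)$ and both corrections have norm at most $C_2\omega$. Since $N=O(1)$, we may assume $NC_2\omega\le1$.

We now prove by induction that the $\nu$th iterate is $w^\nu$ and that

$$\|Gd_\nu-e_0\|_*\le C_1\omega,\qquad\|G-D\|_*\le\nu C_2\omega.\tag{5.1}$$

These inequalities hold initially and after any restart. Let $\nu<N$.

The set of nearly active functions contains the $n+1$ active ones. It satisfies the nonsingularity condition of [12] if and only if it contains no others. Hence $\varepsilon$ is reduced until this set equals $I(w^\nu)$. Its $n+1$ gradients are linearly dependent, so by [12, Lemma 2.4] Step 9 passes to Step 10. That step deletes the only function with a negative multiplier and leaves $I_\nu$. By (5.1), $G$ is admissible, so the new multipliers are positive. The descent test in Step 12 is passed, since $z-F=-\gamma^2/d^TGd<-1$.

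Lemma 3.3 gives $\alpha_1=h/\beta<1$, so the first trial point is $w^{\nu+1}$. It is accepted, because

$$F(w^{\nu+1})-F(w^\nu)=h\gamma+\tfrac12h^2d^TDd\le\tfrac12h\gamma=\tfrac12\alpha_1s^T\sum u_ig_i.$$

The update uses the step $hd$ and the gradient difference $hy$. In the variables $x$, both $G$ and $\sum u_iG_i$ differ from the unit matrix by $O(\omega)$. This follows from (5.1), the inequality $\rho_l\le\omega^{2l}$ and Lemma 3.1. Hence $y^Td/y^TG^{-1}y=1+O(\omega)>\varepsilon_3$, and the update is performed. The three estimates give (5.1) for $\nu+1$. □

The length of the path cannot be improved except for the constant in the exponent. Indeed, $N\ge b^r\ge(m/n)^{n/5}$. On the other hand, a vertex with a given active set is a nonsingular solution of $n$ quadratic equations. By Bézout's theorem there are at most $2^n\binom m{n+1}\le(2em/n)^{n+1}$ vertices. Since $m/n\ge7/5$, both bounds are $(m/n)^{\Theta(n)}$.

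The problem of Theorem 5.1 is easy for recursive quadratic programming. The model

$$\Phi(y)=\max_{i\in K}\big(f_i(x)+g_i^T(x)(y-x)\big)+\tfrac12(1+\delta)\|y-x\|^2$$

satisfies $F(y)\le\Phi(y)\le F(y)+\delta\|y-x\|^2$. Its minimum point $x^+$ therefore satisfies

$$F(x^+)-F(x^*)\le\delta\|x-x^*\|^2\le\frac{2\delta}{1-\delta}\big(F(x)-F(x^*)\big).$$

For $\delta\le1/5$, a single quadratic programming subproblem halves the error, while the compact methods of Theorem 5.1 need at least $2b^r-2$ iterations to do so.

These are worst-case results in exact arithmetic, and the active gradients in the example are very close to each other. Regularity has been verified along the path, which is all that the lower bounds require, and is not claimed elsewhere. Methods which step past breakpoints or delete functions with positive multipliers are not covered.
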